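# A Short Proof that Unions of Extended Regular Pattern Languages Are Learnable by Minimal Multiple Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arimura, Fujino, Shinohara and Arikawa showed that a minimally general set of at most $k$ extended regular patterns covering a sample can be found in polynomial time. They deduced that unions of at most $k$ languages of $m$-variable patterns are polynomial time inferable from positive data when there are more than $2km$ constant symbols. This note gives a short, self-contained proof. The algorithm repeats a single replacement rule, and a counting argument shows that its output is minimal. Compactness follows from one substitution, $x:=a^Nb^N$. The proof also covers patterns with any number of variables, and needs only $k+2$ constant symbols, the optimal compactness threshold found by Uemura and Sato.

## 1 Introduction

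A protein motif can be described by a string with wildcards, such as `*FL*V*A*`. If a wildcard may stand for any string, including the empty one, the description is called an *extended regular pattern* [11]. To find motifs without negative examples, Arimura et al. [2] used a *$k$-minimal multiple generalization* ($k$-mmg): a set of at most $k$ patterns that covers the examples and cannot be made more specific.

Their main result is that a $k$-mmg can be computed in polynomial time, and that this gives a learning algorithm when the alphabet is large enough. For the proofs they refer to the general framework of Arimura, Shinohara and Otsuki [4] and to Fujino's thesis [6]. A key ingredient is *compactness*: a pattern language contained in a union of $k$ others is contained in one of them. Compactness was studied further in [3] and, for nonerasing patterns, in [10]. Uemura and Sato [12] proved that it holds for extended regular patterns exactly when there are at least $k+2$ constant symbols. They then obtained learnability by applying the algorithm of [4].

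This note proves the whole result directly, with linear time string matching as its only outside tool. Section 2 states the theorem and reduces learning to the algorithm and to compactness, which are treated in Sections 3 and 4. Section 5 compares the proof with earlier work and credits the ideas it uses.

## 2 Minimal Multiple Generalizations

In this section we fix notation, state the theorem, and derive its last part from the first two.

As in [2], fix a finite alphabet $\Sigma$ of *constants*, and write $\sharp A$ for the size of a set $A$. The variables of a regular pattern are distinct, so we write each of them as $\star$. Adjacent variables can be merged without changing the language. Thus a *pattern* is a string over $\Sigma\cup\{\star\}$ with no two adjacent stars.

We write $p\preceq q$, and say that $p$ is *below* $q$, if $p$ results from $q$ by replacing each star, independently, with a possibly empty string over $\Sigma\cup\{\star\}$. This relation is reflexive and transitive. Put
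$$L(q)=\{w\in\Sigma^*\mid w\preceq q\},\qquad L(Q)=\bigcup_{q\in Q}L(q).$$
A pattern *matches* the strings of its language, and a set $Q$ *covers* $S$ if $S\subseteq L(Q)$. Note that $p\preceq q$ implies $L(p)\subseteq L(q)$.

Let $k\ge1$ and $1\le m\le\infty$, and let $D$ be the set of patterns with at most $m$ stars. A set of patterns is *reduced* if no member is below another. Any finite set can be made reduced by deleting members, without changing its language. Let $D^k$ consist of the reduced subsets of $D$ with at most $k$ members. Write $Q\sqsubseteq P$ if every member of $Q$ is below some member of $P$.

**Definition.** A *$k$-mmg* of $S$ is a cover $P\in D^k$ of $S$ such that the only cover $Q\in D^k$ of $S$ with $Q\sqsubseteq P$ is $P$ itself.

A class of languages is *polynomial time inferable from positive data* if there is a learner with the following property. On any enumeration of a nonempty language in the class, its hypotheses are eventually constant and correct, and each update takes time polynomial in the size of the data read so far.

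**Theorem 1** ([2]; with the threshold $k+2$, [12]).

**(a)** *Let $S\subseteq\Sigma^*$ consist of $n\ge1$ strings of length at most $l$, where $l\geq 1$, and put $\mu=\min(m,l+1)$. A $k$-mmg of $S$ can be computed in time $O(k^3\mu^kl^2n)$, where the constant depends only on $\Sigma$.*

**(b)** *Let $\sharp\Sigma\ge k+2$. If $p$ is a pattern, $Q$ is a set of at most $k$ patterns, and $L(p)\subseteq L(Q)$, then $p\preceq q$ for some $q\in Q$.*

**(c)** *For fixed $k$ and $\sharp\Sigma\ge k+2$, the class $\{L(T)\mid T\in D^k\}$ is polynomial time inferable from positive data.*

Part (a) gives Corollary 6 of [2], together with the algorithm for unrestricted patterns. Its dependence on $\Sigma$ is discussed in Section 5.2. Since $\sharp\Sigma>2km$ implies $\sharp\Sigma\ge k+2$, parts (b) and (c) contain Theorem 4 of [2] and the learnability result drawn from it. For $m=0$, where patterns are constant strings, those two statements are trivial.

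**Lemma 2.** *For every $L\subseteq\Sigma^*$ and $j\ge0$, there is a finite $F\subseteq L$ such that every set of at most $j$ patterns covering $F$ also covers $L$.*

*Proof.* We construct $F=F(L,j)$ by induction on $j$. If $L$ is empty, take $F=\emptyset$. Otherwise choose $w\in L$, and put $F(L,0)=\{w\}$ and
$$F(L,j)=\{w\}\cup\bigcup_{p\,:\,w\in L(p)}F\bigl(L-L(p),\,j-1\bigr).$$
The union is finite, because a pattern matching $w$ has length at most $2|w|+1$. A cover of $F(L,j)$ by at most $j$ patterns contains some $p$ matching $w$. Its other members cover $F(L-L(p),j-1)$, and hence $L-L(p)$. ∎

*Proof of (c) from (a) and (b).* The learner starts with the empty hypothesis. Whenever a new example is not covered, it changes to a $k$-mmg of all examples seen. By (a), updates take polynomial time.

Let the target be $L(T)$, with $\emptyset\ne T\in D^k$. Once $F(L(T),k)$ has appeared, any new hypothesis covers $L(T)$ and is never changed. So there is a final hypothesis $P$. It covers every example, so $L(T)\subseteq L(P)$, and (b) gives $T\sqsubseteq P$. But $P$ is a $k$-mmg of a sample that $T$ covers. Hence $P=T$. ∎

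## 3 Learning Algorithm

In this section we prove (a). For $p\in D$, let $\rho(p)$ be the set of patterns in $D$ obtained by replacing one star of $p$ with one of
$$\varepsilon,\qquad a\star,\qquad \star a,\qquad \star a\star\qquad(a\in\Sigma),$$
where $\varepsilon$ is the empty string. The algorithm is shown in Figure 1.

```
Generalize(k, S)
1   P := {⋆};
2   while some p ∈ P and R ⊆ ρ(p) make (P − {p}) ∪ R
          a cover of S with at most k members do
3       choose such p and R, with R minimal under inclusion;
4       P := (P − {p}) ∪ R;
5   return P;
```

Figure 1: Computing a $k$-mmg with one replacement rule.

**Lemma 3.** *If $p,q\in D$ are distinct and $q\preceq p$, then $q\preceq r$ for some $r\in\rho(p)$.*

*Proof.* Consider the strings substituted for the stars of $p$ to obtain $q$. If one of them is empty, begins with a constant $a$, or ends with a constant $a$, replace its star with $\varepsilon$, $a\star$, or $\star a$, respectively. This adds no star, and gives the required $r$.

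Otherwise all these strings begin and end with a star. Since $q\ne p$ and $q$ has no adjacent stars, one of them has the form $\star ay\star$ with $a\in\Sigma$. Replace its star with $\star a\star$. The result $r$ satisfies $q\preceq r$ and has no more stars than $q$, so $r\in D$. ∎

*Proof of (a).* Throughout the run, $P$ covers $S$ and has at most $k$ members. Call an example *private* to $p\in P$ if $p$ is the only member of $P$ that matches it.

*Every member of $P$ has a private example.* This holds initially. When $p$ is replaced by $R$, the other members keep their private examples, since $L(R)\subseteq L(p)$. By minimality of $R$, each of its members is new to $P$ and has a private example afterwards. It follows that $P$ is always reduced and that $R$ is never empty.

*The output is a $k$-mmg.* Suppose the loop has stopped, and let $Q\in D^k$ be a cover of $S$ with $Q\sqsubseteq P$. For $p\in P$, let $Q_p$ be the nonempty set of members of $Q$ that match some private example of $p$. A member of $Q_p$ is below some member of $P$, and by privacy that member can only be $p$. So the sets $Q_p$ are disjoint, and
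$$\sharp Q_p\le k-(\sharp P-1).$$
Suppose that $p\notin Q$. Applying Lemma 3 to each member of $Q_p$ gives a set $R\subseteq\rho(p)$ of size at most $\sharp Q_p$ that covers the private examples of $p$. Then $(P-\{p\})\cup R$ covers $S$ and has at most $k$ members, so the loop would not have stopped. Hence $P\subseteq Q$. Since $Q$ is reduced and $Q\sqsubseteq P$, this forces $Q=P$.

*There are at most $k(2l+1)$ replacements.* Record the run as a tree, in which the members of $R$ are the children of the pattern they replace. The leaves are the current members of $P$, so there are at most $k$ of them. Put
$$h(p)=2\cdot(\text{number of constants in }p)-(\text{number of stars in }p).$$
Each of the four operations defining $\rho$ increases $h$. The root has $h=-1$, and every node matches an example and so has $h\le2l$. Thus each leaf has at most $2l+1$ proper ancestors, which proves the bound.

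*Running time.* A member $p$ of $P$ has at most $l$ constants and at most $\mu$ stars. So $\sharp\rho(p)\le c\mu$, where $c=3\sharp\Sigma+1$. For each $p$, try the subsets of $\rho(p)$ of size at most $k$ in order of increasing size. Their number is at most
$$M=\sum_{j=0}^k\binom{c\mu}{j}\le\sum_{j=0}^k\frac{(c\mu)^j}{j!}\le e^c\mu^k.$$
To test a pattern against an example, check its constant prefix and suffix, and find the other constant segments in order between them, each as early as possible. The Knuth–Morris–Pratt algorithm [7] finds a first occurrence in time linear in the lengths of the segment and of the text scanned, so the test takes time $O(l)$.

There are $O(kl)$ rounds. Each tries at most $kM$ candidate covers, at cost $O(kln)$ apiece. The total is $O(k^3Ml^2n)=O(k^3\mu^kl^2n)$. ∎

## 4 Compactness

In this section we prove (b). Let $\diamond$ be a new symbol, used as an end marker. The *blocks* of a pattern $q$ are the nonempty strings into which the stars cut $\diamond q\diamond$. A list of strings *fits* in a string if its entries have disjoint occurrences there, in the listed order. The markers force the first and last blocks to the two ends, so
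$$p\preceq q\iff\text{the blocks of }q\text{ fit in }\diamond p\diamond. \tag{1}$$

*Proof of (b).* Suppose that $L(p)\subseteq L(Q)$ but $p$ is below no member of $Q$. Choose such a $p$ with as few stars as possible. It has a star, since otherwise $p\in L(Q)$. Write $\diamond p\diamond=u\star v$.

Let $q\in Q$ have blocks $B_1,\dots,B_t$. By (1), there is a least $i$ such that $B_1,\dots,B_i$ do not fit in $u$. Then $B_i,\dots,B_t$ do not fit in $v$, since otherwise the whole list would fit in $u\star v$. Put $C_q=B_i$. For every string $z$, we have:

> (∗) In any fit of the blocks of $q$ in $uzv$, the occurrence of the block $C_q$ lies neither within $u$ nor within $v$.

Choose $a\in\Sigma$ that is not the last symbol of any $C_q$. Let each $q$ forbid one symbol: the last symbol of $C_q$ if $C_q$ begins with $a$, and the first symbol of $C_q$ otherwise. Since $\sharp\Sigma\ge k+2$, some $b\in\Sigma-\{a\}$ is not forbidden. Thus no $C_q$ ends with $a$, none begins with $b$, and none both begins with $a$ and ends with $b$.

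Take $N\ge1$ at least as large as every $|C_q|$. An occurrence of $C_q$ in $ua^Nb^Nv$ that lies within neither $u$ nor $v$ falls into one of three cases.

- It lies within $ua^N$. Then it ends with $a$.
- It lies within $b^Nv$. Then it begins with $b$.
- It crosses the boundary between $a^N$ and $b^N$. Since $|C_q|\le N$, it begins with $a$ and ends with $b$.

All three cases have been excluded. By (∗) and (1), the pattern $p'$ with $\diamond p'\diamond=ua^Nb^Nv$ is below no member of $Q$. But $L(p')\subseteq L(p)\subseteq L(Q)$, and $p'$ has fewer stars than $p$. This contradicts the choice of $p$. ∎

This completes the proof of Theorem 1.

## 5 Discussion

### 5.1 Comparison with earlier proofs

The simplifications are in three places.

- *Algorithm.* The method of [2, 4], also used in [12], consists of a main loop, a tightening procedure and a division procedure. Figure 1 has a single rule. Tightening is the case $\sharp R=1$, so one count of the sets $Q_p$ handles both operations. Lemma 3 treats bounded and unbounded $m$ together, in place of the two completeness theorems of [2].
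- *Compactness.* Each pattern of $Q$ enters the choice of $a$ and $b$ only through the two end symbols of one block. This is why the bound does not depend on $m$. The long runs make it unnecessary to analyze how a block overlaps $u$ and $v$.
- *Inference.* Lemma 2 suffices for convergence. We need neither the theory of finite elasticity nor the characteristic sets of [12], which use substitutions of length two. That finer result of [12] is not reproved here.

Several ideas are borrowed. The four refinement operations are those of [2]. Searching from general to specific, private examples (the sets $\Delta S$ of [2]), and dividing a pattern among its immediate refinements come from [4]. The learner that changes its hypothesis only on an uncovered example goes back to Angluin [1]. Lemma 2 is a known consequence of Wright's theorem that bounded unions preserve finite elasticity [13, 9]. The threshold $k+2$ is due to Uemura and Sato [12], and substituting long runs for variables is a familiar device in inclusion problems.

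This comparison rests on the algorithm and statements printed in [2] and on published summaries of the other work. I have not checked it against the full proofs in [3, 4, 6, 12], and I claim no priority for individual steps.

### 5.2 The role of the alphabet

The threshold in (b) is sharp, as shown in [12]. For example, take $\Sigma=\{a,b,c_1,\dots,c_{k-1}\}$. Every string matched by $a\star b$ contains $ab$ or some $c_i$. Yet $L(a\star b)$ is contained in none of the $k$ languages $L(\star ab\star)$ and $L(\star c_i\star)$.

Corollary 6 of [2] writes the running time as $O(\sharp\Sigma\cdot k^3m^kl^2n)$. For a fixed alphabet, this follows from (a), uniformly in $k,m,l,n$. If $\Sigma$ is part of the input, our bound $O(k^3Ml^2n)$ is still polynomial for each fixed $k$, but it is not linear in $\sharp\Sigma$. The following observation shows that linear dependence should not be expected.

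**Proposition 4.** *If an algorithm, given $\Sigma$, $k$ and $S$, computes a $k$-mmg for $m=2$ in time $f(k)\cdot(\sharp\Sigma\cdot l\cdot n)^{O(1)}$, with $f$ computable, then $\mathrm{FPT}=\mathrm{W}[2]$.*

*Proof.* Hitting Set asks whether given nonempty subsets of $\Sigma$ are all met by some set of at most $k$ symbols. It is W[2]-complete with parameter $k$ [5]. Write each subset as a string, and let $S$ consist of these strings.

If $H$ is a hitting set of size at most $k$, then $\{\star a\star\mid a\in H\}\in D^k$ covers $S$, so $\{\star\}$ is not a $k$-mmg. Conversely, a cover in $D^k$ other than $\{\star\}$ does not contain $\star$, because it is reduced. Choosing one constant from each of its nonempty members gives a hitting set. So the algorithm returns $\{\star\}$ exactly when the answer is no. ∎

A related hardness result, for separating two sets of strings by patterns, appears in [8].

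## 6 Conclusion

We have proved the main result of [2] from the definitions, for any number of variables and at the optimal compactness threshold. A cover is minimal as soon as no member can be exchanged for immediate refinements within the budget $k$. A pattern below none of $k$ given patterns remains so when one of its stars is replaced by a suitable $a^Nb^N$. Together with an elementary finiteness lemma, these two facts give polynomial time inference from positive data.
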